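# Quantum-Classical Separations at Constant Noise for Tasks Exactly Defined by Shallow Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constant-depth (shallow) quantum circuit defines a classification task: a label is correct when the noiseless circuit outputs it with nonzero probability. For Clifford circuits, constant noise is known to remove every super-polynomial advantage on such tasks. We show that this fails for general circuits. We construct a five-dimensional shallow circuit which, below a constant noise threshold, almost always outputs a string that it could have produced without noise. Any classical network of bounded connectivity needs logarithmic depth to find such a string with probability above $\exp(-n^{1-\epsilon})$. The construction encodes gate teleportation so that every error made of small clusters is corrected, however dense it is. We prove that such encodings exist in five dimensions and not in four or fewer. We also prove that the number of non-Clifford gates we use is nearly optimal.

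---

Shallow quantum circuits provably outperform shallow classical ones [1]. The simplest way to state such an advantage is to let the quantum circuit define the task, so that the correct labels for an input are exactly the outcomes of nonzero probability. Producing one is called possibilistic simulation [2]. Tasks of this kind look fragile, because they contain no error tolerance and no decoder. Can a shallow circuit at a constant noise rate stay inside its own noiseless support, while that support remains out of classical reach?

Zhang, Gong, Li, and Deng [3] studied these tasks as supervised learning problems. Building on Le Gall [4], they obtained quantum accuracy $1$ against classical accuracy $\exp(-\Omega(n^{1-\epsilon}))$. Their separation survives noise of rate $O(n^{-\epsilon})$ and is lost at constant rates. They also proved that no task defined by a shallow Clifford circuit keeps a super-polynomial separation at constant noise. Separations at constant noise are known for other tasks, first in three dimensions [5,6] and recently in two, against $\mathsf{AC}^0$ [7] and $\mathsf{AC}^0[2]$ [8]. All of these enlarge the set of correct labels by writing a decoder into the task. Ref. [3] identifies exact definition by a circuit as the restriction responsible for the contrast.

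In this paper we show that exact definition is compatible with noise tolerance, and that the obstruction is the Clifford gate set. We recover the separation of Ref. [3] at a constant noise rate, with quantum accuracy tending to one, and the defining circuit itself serves as the noisy classifier. We then determine the dimension that our method requires and bound the number of non-Clifford gates that any method requires.

*Notations.—* A shallow circuit starts in $|0\cdots0\rangle$ and applies $O(1)$ layers of one- and two-qubit gates in a fixed layout. It is classically controlled: each gate is selected by $O(1)$ bits of the input $x$, and one bit may control many gates. Measuring $m$ output qubits gives a label $y$. Let $S_x$ be the set of labels of nonzero probability. The circuit *defines* the relation $R(x,y)=1\iff y\in S_x$. The *accuracy* of a classifier is $\Pr[y\in S_x]$ for uniform $x$, which is one minus the loss $\mathcal L_P$ of Ref. [3].

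A circuit is *$D$-dimensional* if it has $O(1)$ qubits on each site of a product of $D$ paths or cycles, and its gates have range one. All distances are in the maximum norm. The *clusters* of a set of sites are its connected components when sites at distance at most $4$ are joined.

A classical classifier is *$K$-local* if, for each value of its unrestricted random seed, every output bit depends on at most $K$ input bits. A neural network of connectivity $b$ and depth $d$ is $b^d$-local.

*Local stochastic noise* of strength $p$ [9] selects a random set $\mathcal F$ of circuit locations with $\Pr[T\subseteq\mathcal F]\le p^{|T|}$ for all $T$, and applies arbitrary channels there. It includes the model of Ref. [3], in which every qubit suffers the depolarization $\rho\to(1-p)\rho+\frac p3(X\rho X+Y\rho Y+Z\rho Z)$ after every layer, up to a factor of two in $p$.

*Separation at a constant noise rate.—* Our main result is the following.

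**Theorem 1.** *There is a constant $p_0>0$ such that, for every $\epsilon\in(0,1)$ and all large $n$, some five-dimensional shallow circuit with $n$ input bits and at most $n^{1+\epsilon}$ qubits, all of them measured, defines a relation $R^*$ with these properties.*

1. *Under any local stochastic noise of strength $p\le p_0$, the same circuit outputs a correct label with probability at least $1-\exp(-n^{\epsilon/100})$ on every input.*
2. *Every $n^{\epsilon/100}$-local classifier has accuracy at most $\exp(-n^{1-\epsilon})$. A neural network of bounded connectivity therefore needs depth $\Omega(\epsilon\log n)$ to do better.*

*Proof outline.* Complete proofs of all theorems are in the Supplementary Materials. We make the noiseless circuit corrupt its own output. Independent bit flips would make every label correct, so the corruption must have restricted support. We construct a shallow *mask* that can produce every error whose clusters have diameter at most $\ell$, and none with a cluster of diameter above $8\ell$. Weak noise creates only small clusters, so the noisy output stays in the support. We apply the mask to an encoded gate-teleportation circuit whose local decoder corrects all errors that the mask can produce. Any classifier for $R^*$ then solves many instances of a classically hard problem. A final layer of rotations lets us measure the ancillas without revealing the corruption. ∎

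Without that last layer, and with the ancillas discarded, the circuit uses only Clifford and $\mathsf T$ gates. As in Ref. [7], each gate may be given its own copy of its control bit, and a corrupted copy then counts as a faulty gate.

The mask is a geometrically local $\mathsf{NC}^0$ proof system, that is, a local map with a prescribed range [10]. It adapts the use of cuts to certify unreachability [11]. The hard problem is that of Ref. [6], and its lower bounds against $\mathsf{AC}^0$ [6] and $\mathsf{AC}^0[2]$ [8] also transfer to exactly defined noise-tolerant tasks (Sec. IV).

*The role of five dimensions.—* Separated regions of a shallow circuit are independent, so patterns that a mask can produce in separated boxes can all occur at once. The decoder must therefore handle errors that fill almost the whole lattice. The threshold theorems in Refs. [5–7] concern typical errors and give no such guarantee.

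We now state the property needed. In the *gate-teleportation problem* [6], the input is a cyclic sequence of single-qubit Clifford gates $g_j$, $j\in\mathbb Z_N$. A sequence of Pauli operators $Q_j$ is *valid* if

$$\operatorname{tr}(Q_{N-1}g_{N-1}\cdots Q_0g_0)\ne0. \tag{1}$$

Consider a shallow circuit on $\Lambda'\times\mathbb Z_N$, where $\Lambda'$ is a product of $D-1$ paths, in which $g_j$ controls only gates inside the slice $\Lambda'\times\{j\}$. We call it an *$(\ell,w)$-encoding* if it has a decoder with two properties:

- Each $Q_j$ is computed from the inputs and outputs of slices within distance $w$ of $j$.
- The result is valid whenever $y$ differs from an element of $S_x$ on a set of sites whose clusters all have diameter at most $\ell$.

**Theorem 2.** *(a) For all $\ell\ge1$ and $N\ge10(\ell+2)$ there is a five-dimensional Clifford $(\ell,\ell+4)$-encoding with $O(\ell^4)$ qubits per slice. Its depth and its number of qubits per site are absolute constants.*

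*(b) Let $D\le4$. For every depth there is a constant $\ell_0$ such that, for large odd $N$, no $D$-dimensional $(\ell_0,N/5)$-encoding of that depth exists, whatever the gate set and slice size.*

*Proof outline.* For (a), each slice carries a four-dimensional surface code [12,13], folded to make its Clifford gates local as in Refs. [5,14]. The fifth direction plays the role of time [15]. Syndromes obey a local conservation law, so each connected piece of the syndrome can be corrected separately. For (b), we write the answers to different inputs on different thin foams. In four dimensions the foams overlap so little that this gives a perfect classical strategy for the magic-square game. The dimension count is in the spirit of Ref. [16], but it uses only light cones. ∎

*The cost in non-Clifford gates.—* The next theorem shows that a few non-Clifford gates cannot produce the effect in Theorem 1.

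**Theorem 3.** *Let $R$ be defined by a circuit with at most $t$ non-Clifford gates on each input. Suppose a quantum circuit under depolarization of rate $0<p\le3/4$ has accuracy $P_{\rm noisy}$ on $R$, and let $P_{\rm guess}$ be the accuracy of a uniformly random label.*

*(a) With $\kappa=\log_2\frac1{1-2p/3}$, we have $P_{\rm noisy}\le(16^tP_{\rm guess})^{\kappa}$.*

*(b) Suppose the noisy circuit is shallow and $D$-dimensional. For fixed $p$ and $\eta>0$, some $K$-local classifier with $K=O\big([(t+2)\log(t+2)]^D\big)$ has accuracy at least $P_{\rm noisy}-\eta$.*

*Proof outline.* Correctness depends only on the deterministic parities of $y$ and at most $4t$ further parities. Each deterministic parity costs the noisy circuit a constant factor in accuracy. If there are few of them, noise hides everything except a small set of output bits, whose distribution a local classifier can reproduce. ∎

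At $t=0$, part (a) is Theorem 2 of Ref. [3]. It shows that the accuracies in our Theorem 1 require $t=\Omega(n^{1-\epsilon})$, while we use $t=O(n^{1+\epsilon})$. Part (b) excludes even a constant gap in accuracy, which the bound of Ref. [3] allows. On a lattice, beating $n^{\Omega(1)}$-local classifiers by a constant margin takes $n^{\Omega(1)}$ non-Clifford gates.

*Outlook.—* Theorem 2(b) limits our method, but it does not exclude a different proof of Theorem 1 in two, three, or four dimensions. One dimension is excluded by Ref. [17]. The planar case is especially interesting, since a negative answer would show that the decoder in the task of Ref. [7] cannot be removed. Our threshold is very small, and we have not tried to optimize it. We also do not know whether Theorem 1 holds for uniform inputs when each bit controls only $O(1)$ gates.

---

# Supplementary Materials

Section I constructs the mask, and Sec. II proves the classical bounds for gate teleportation. Sections III, IV, and V prove Theorems 2, 1, and 3.

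## I. A Shallow Circuit That Generates Small-Cluster Errors

Let $\ell\ge4$, and let $\Lambda$ be a product of five paths or cycles, each with at least $4\ell$ points. Cut each axis into an even number of intervals with lengths in $[2\ell,4\ell]$. The sites whose $i$th coordinate is among the first four points of a given interval form a *wall* of direction $i$. Color the walls of each direction alternately $0$ and $1$.

A set of sites is *admissible* if none of its clusters meets two walls of the same direction and different colors. Subsets of admissible sets are admissible. Parallel walls are more than $\ell$ apart, and a step of length $4$ cannot jump over a wall. Hence

$$\text{all clusters have diameter}\le\ell\ \Longrightarrow\ \text{admissible}\ \Longrightarrow\ \text{all clusters have diameter}\le8\ell. \tag{S1}$$

**Lemma S1.** *Let $U$ be a shallow Clifford circuit on $\Lambda$ with supports $S_x$. There is a Clifford+$\mathsf T$ circuit $U'$ on $\Lambda$, with the same output qubits, whose supports are*

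$$S'_x=\{y:\ y\text{ differs from some }y^0\in S_x\text{ on an admissible set of sites}\}.$$

*Under local stochastic noise of strength $p\le p_0$, its output lies in $S'_x$ with probability at least $1-|\Lambda|2^{-\ell/4}$. The depth of $U'$, its number of qubits per site, and $p_0$ depend only on the depth and number of qubits per site of $U$.*

*Proof.* A qubit in $|+\rangle$ that is used only as a control acts as a fair coin. Give each site $z$ a flag $f(z)$, equal to the AND of $18$ coins, and a vector $u(z)\in\{0,1\}^5$. If $z$ lies in a wall of direction $i$, then $u_i(z)$ is the color of that wall. Otherwise $u_i(z)$ is a coin.

Call $z$ *free* if $f(z)=1$ and every flagged $z'$ within distance $4$ has $u(z')=u(z)$. The circuit $U'$ runs $U$ and then adds a fresh coin, modulo two, to every output bit at a free site. This takes a constant number of layers of local NOT, CNOT, and Toffoli gates, with $O(1)$ ancillas per site.

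The vector $u$ is constant on each cluster of free sites, so the free set is admissible. Conversely, let $\Omega$ be admissible. Flag exactly the sites of $\Omega$. On each cluster, set $u_i$ to the color of the walls of direction $i$ that it meets, or to $0$ if it meets none. This has positive probability and makes $\Omega$ the free set. The formula for $S'_x$ follows.

Now add noise. Let $\Omega_1$ be the set of sites whose outputs have a fault in their backward light cone. Let $C$ bound both the number of locations in such a cone and the number of cones containing a given location. Any set $T$ of sites contains at least $|T|/C^2$ sites with disjoint cones. For a small enough $p_0$, this gives

$$\Pr[T\subseteq\Omega_1]\le(Cp)^{|T|/C^2}\le2^{-18|T|}.$$

For any fixed faults, the outputs outside $\Omega_1$ have their noiseless joint distribution. We can therefore couple the noisy output $y$ to a noiseless run of $U'$, independent of the faults, so that they agree outside $\Omega_1$. Let $\Omega_2$ be the flagged set of that run. Then $y$ agrees with an element of $S_x$ outside $\Omega_1\cup\Omega_2$. By independence, $\Pr[T\subseteq\Omega_1\cup\Omega_2]\le2^{-17|T|}$.

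A cluster of diameter above $\ell$ contains a self-avoiding path of $h=\lceil\ell/4\rceil$ sites with steps of length at most $4$. There are at most $|\Lambda|9^{5h}\le|\Lambda|2^{16h}$ such paths. By a union bound and (S1), $\Omega_1\cup\Omega_2$ is admissible except with probability $|\Lambda|2^{-h}$. ∎

**Lemma S2.** *Suppose $U'$ has $a$ qubits that are not outputs. After one input-independent layer of rotations on these qubits, measuring all qubits gives the support $S'_x\times\{0,1\}^a$.*

*Proof.* Write the final state of $U'$ as $\sum_{y,b}\psi(y,b)|y,b\rangle$. Up to a global phase, all $\psi(y,b)$ lie in $\mathbb Q(i,\sqrt2)$. Let $\pi_k$ be the $k$th odd prime, and apply

$$\frac1{\sqrt{1+\pi_k}}\begin{pmatrix}1&-\sqrt{\pi_k}\\ \sqrt{\pi_k}&1\end{pmatrix}$$

to the $k$th ancilla. The amplitude of $(y,b')$ becomes a nonzero multiple of

$$\sum_b\pm\,\psi(y,b)\prod_{k:\,b_k\ne b'_k}\sqrt{\pi_k}.$$

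Square roots of distinct squarefree positive integers are linearly independent over $\mathbb Q$ [18]. Those of odd integers are therefore independent over $\mathbb Q(i,\sqrt2)$. So the sum vanishes exactly when $\psi(y,\cdot)=0$, that is, when $y\notin S'_x$. ∎

## II. Classical Hardness of Gate Teleportation

Let $N$ be odd. For a bit $x_j$, let $g_j$ be the Hadamard gate if $x_j=0$ and the phase gate if $x_j=1$. The next lemma is the magic-square argument of Ref. [6], adapted to binary inputs.

**Lemma S3.** *Let $\{j,j+1\}$ and $\{k,k+1\}$ be disjoint. Fix all inputs except $\alpha=(x_j,x_{j+1})$ and $\beta=(x_k,x_{k+1})$. Suppose each $Q_i$ is a function of $\alpha$ alone or of $\beta$ alone, with $Q_j$ of the first kind and $Q_k$ of the second. Then $Q$ is invalid for at least one of the $16$ values of $(\alpha,\beta)$.*

*Proof.* A Clifford gate $g$ acts on the Bloch sphere as a signed permutation matrix $O(g)$ of determinant one, and $|\operatorname{tr}g|^2=1+\operatorname{tr}O(g)$. Pauli operators give diagonal matrices. The Hadamard and phase gates give two different transpositions, so a product of two input gates can give any of the three even permutations.

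Removing $g_{j+1}Q_jg_j$ and $g_{k+1}Q_kg_k$ from the cyclic product leaves two arcs whose gates are fixed. In each arc, commute the Paulis that depend on $\alpha$ toward the first segment and the others toward the second. Up to a phase, the trace in Eq. (1) becomes $\operatorname{tr}(A_\alpha B_\beta)$, with the fixed gates absorbed into $B_\beta$. The permutation of $A_\alpha$ takes all three even values. Since $N$ is odd, that of $B_\beta$ takes all three odd values. Keep one $\alpha$ or $\beta$ for each value.

The supports of the three matrices $O(A_\alpha)$ partition the $3\times3$ square, and so do those of the three $O(B_\beta)^{T}$. An even and an odd permutation share exactly one position. Thus each $\operatorname{tr}[O(A_\alpha)O(B_\beta)]$ is $\pm1$, and the product of the nine traces is the product of all nonzero entries of the six matrices. For one matrix of determinant one, this product is the sign of its permutation. The total is $(+1)^3(-1)^3=-1$. So some trace equals $-1$, and for that pair $\operatorname{tr}(A_\alpha B_\beta)=0$. ∎

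We amplify by extracting independent instances, as in Ref. [4].

**Lemma S4.** *Consider $M$ instances with independent uniform inputs. Suppose that, for each random seed, each output Pauli reads at most $K$ of the $MN$ input bits, where we count the bit at its own position as read. If $N\ge16K^2$, all $M$ outputs are valid with probability at most $(15/16)^{M/(32K)}$.*

*Proof.* Fix the seed. In each instance choose $j,k\in\mathbb Z_N$ uniformly and independently, and select the pairs $\{j,j+1\}$ and $\{k,k+1\}$. Activate each instance independently with probability $q=1/(16K)$. Call an active instance *good* if none of its outputs reads from both of its pairs, and none reads a selected bit of another active instance. The first condition forces the pairs to be disjoint.

Given that an instance is active, the first condition fails with probability at most $N(2K/N)^2\le1/4$. The second fails with probability at most $NK\cdot4q/N=1/4$. Hence some choice has at least $qM/2=M/(32K)$ good instances.

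For that choice, fix all inputs except the selected bits of good instances. The validity of each good instance now depends only on its own four bits. These events are independent, and each has probability at most $15/16$ by Lemma S3. ∎

## III. Proof of Theorem 2

### A. The code

Put $L=2\ell+6$. A *cell* is a point $v\in\{0,\dots,2L\}^4$, with dimension

$$\dim v=\#\{i\in\{1,2\}:v_i\text{ odd}\}+\#\{i\in\{3,4\}:v_i\text{ even}\}.$$

Let $C_k$ be the $\mathbb F_2$-span of the $k$-cells. Let $\partial v$ be the sum of the cells of dimension $\dim v-1$ obtained by changing one coordinate of $v$ by one.

This complex is a tensor product of four factors. The first two are paths, with homology $\mathbb F_2$ in degree zero only. The last two are paths with both end vertices deleted, with homology $\mathbb F_2$ in degree one only. By the Künneth formula, $H_2=\mathbb F_2$. Fix a linear map $\lambda:C_2\to\mathbb F_2$ that vanishes on boundaries but not on all cycles.

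For even $a,b\in\{0,\dots,2L\}$, let $\mathcal A_a$ be the subcomplex of cells with $v_3\ne a$, and $\mathcal B_b$ that of cells with $v_4\ne b$. Deleting one edge from the third or fourth factor makes its boundary map bijective. So $\mathcal A_a$, $\mathcal B_b$, and $\mathcal A_a\cap\mathcal B_b$ have no homology. Call a chain *small* if it lies in some $\mathcal A_a\cap\mathcal B_b$.

**Lemma S5.** *Every small $1$-cycle $\Gamma$ equals $\partial F$ for a small $F$, and $\nu(\Gamma):=\lambda F$ does not depend on the choice of small $F$. The map $\nu$ is linear on the $1$-cycles of each $\mathcal A_a\cap\mathcal B_b$.*

*Proof.* A filling exists inside any $\mathcal A_a\cap\mathcal B_b$ that contains $\Gamma$. Suppose $F\in\mathcal A_a\cap\mathcal B_b$ and $F'\in\mathcal A_{a'}\cap\mathcal B_{b'}$ both fill $\Gamma$. Then $\Gamma$ lies in $\mathcal A_a\cap\mathcal B_{b'}$ and has a filling $F''$ there. Now $F+F''$ is a cycle in $\mathcal A_a$, and $F'+F''$ is a cycle in $\mathcal B_{b'}$. Both are boundaries, so $\lambda F=\lambda F'$. Linearity follows by adding fillings. ∎

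The involution $\tau v=(v_3,v_4,v_1,v_2)$ preserves adjacency and sends dimension $k$ to $4-k$. Therefore

$$\langle\tau\partial c,F\rangle=\langle\tau c,\partial F\rangle\qquad(c\in C_3,\ F\in C_2). \tag{S2}$$

A code block has one qubit per $2$-cell. Label its Pauli operators by pairs $E=(E^X,E^Z)\in C_2^2$, setting $W(E)=X(\tau E^X)Z(E^Z)$. The maps $\partial,\lambda,\nu$ act on pairs componentwise. The commutation form is $\langle\tau E^X,E'^Z\rangle+\langle\tau E^Z,E'^X\rangle$.

The checks are $Z(\partial c)$ and $X(\tau\partial c)$ for all $3$-cells $c$, and they commute by (S2). Record their two outcomes, in this order, as the coefficient of the $1$-cell $\tau c$ in a syndrome $s\in C_1^2$. Let $\Pi_s$ be the corresponding projector. By (S2), $W(E)\Pi_s=\Pi_{s+\partial E}W(E)$, and $\Pi_s\ne0$ exactly when $s$ is a boundary. The code space $\Pi_0$ holds one qubit. If $\partial E=0$, then $W(E)$ acts on it as the Pauli with label $\lambda E\in\mathbb F_2^2$, up to a phase.

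A single-qubit Clifford $g$ acts on Pauli labels by an invertible $2\times2$ matrix, which we also write as $g$. Applying this matrix to $(E^X,E^Z)$ preserves the commutation form and acts separately on each orbit $\{v,\tau v\}$. It is therefore realized by a product $\hat g$ of one- and two-qubit Clifford gates on the orbits. This product preserves the stabilizer group up to signs and acts as $g$ on logical labels. After multiplying it by a suitable Pauli operator, we may assume that $\hat g$ preserves the code space and acts there as $g$, up to a phase. Then $\hat g\Pi_s=\Pi_{gs}\hat g$.

### B. The circuit

Place the cell $v$ of slice $j$ at the site $(\phi(v),j)$, where

$$\phi(v)=\big(\min(v_1,v_3),\ \max(v_1,v_3),\ \min(v_2,v_4),\ \max(v_2,v_4)\big).$$

This map is at most four-to-one, does not increase distances, and satisfies $\phi\tau=\phi$.

Each slice holds two blocks. The circuit performs four steps, for all $j$ in parallel.

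1. Prepare Bell pairs between corresponding qubits of the second block of slice $j-1$ and the first block of slice $j$.
2. Measure all checks of the first block with one ancilla each, obtaining $s_j$.
3. Apply $\hat g_j$ to the first block.
4. Measure corresponding qubits of the two blocks in the Bell basis, obtaining $E_j\in C_2^2$.

With measurements deferred to the end, this is a five-dimensional shallow Clifford circuit. The coefficient of $v$ in $s_j$ or $E_j$ is output at $(\phi(v),j)$. Contracting the Bell pairs shows that the amplitude of $y=(s,E)$ is proportional to

$$\operatorname{tr}\prod_jW(E_j)\,\hat g_j\,\Pi_{s_j}, \tag{S3}$$

with factors ordered as in Eq. (1). For any string $y$, define the *detectors*

$$d_j=s_{j+1}+g_js_j+\partial E_j,\qquad\mu_j=\partial s_j.$$

**Lemma S6.** *If $y\in S_x$, then $d=\mu=0$ and the sequence $(\lambda E_j)_j$ is valid.*

*Proof.* If (S3) is nonzero, each $s_j$ is a boundary and consecutive projectors match. This gives $\mu=0$ and $d=0$. Write $s_j=\partial\rho_j$, adding a cycle if necessary so that $\lambda\rho_j=0$. Substituting $\Pi_{s_j}=W(\rho_j)\Pi_0W(\rho_j)^\dagger$ turns (S3), up to a phase, into

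$$\operatorname{tr}\prod_jW(\rho_{j+1}+E_j+g_j\rho_j)\,\hat g_j\,\Pi_0.$$

Each argument of $W$ is a cycle with logical label $\lambda E_j$. Up to a phase, this is the trace in Eq. (1) for $Q_j=\lambda E_j$. ∎

### C. The decoder

Every string $y$ satisfies the conservation law

$$\partial d_j=\mu_{j+1}+g_j\mu_j. \tag{S4}$$

Mark the site $(\phi(v),j)$ whenever $d_j$ or $\mu_j$ has a nonzero coefficient at $v$. A *piece* is a component of the marked set when sites at distance at most $2$ are joined. In the coefficient of a $0$-cell $v$ in (S4), all terms sit within distance $1$ of $(\phi(v),j)$, so the nonzero terms belong to one piece. Hence (S4) also holds for the restriction $(d^\sigma,\mu^\sigma)$ to each piece $\sigma$.

We use two facts about any set of sites of diameter at most $\ell+2$. First, its slices lie in a short arc of $\mathbb Z_N$, so it has a last slice. Second, the cells placed on it take at most $2\ell+6<L+1$ values of $v_3$, and likewise of $v_4$. They therefore all lie in one $\mathcal A_a\cap\mathcal B_b$.

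For $j\le e$ in such an arc, write $G_{e,j}=g_e\cdots g_{j+1}$, with $G_{e,e}=1$. For a piece $\sigma$ of diameter at most $\ell+2$ with last slice $e(\sigma)$, put

$$\Gamma_\sigma=\sum_jG_{e(\sigma),j}\,d^\sigma_j.$$

By (S4) and $G_{e,j}g_j=G_{e,j-1}$, the sum for $\partial\Gamma_\sigma$ telescopes to zero. So $\Gamma_\sigma$ is a small cycle. The decoder ignores larger pieces and outputs

$$Q_j=\lambda E_j+\sum_{\sigma:\,e(\sigma)=j}\nu(\Gamma_\sigma).$$

This depends only on slices within distance $\ell+4$ of $j$.

To prove correctness, write $y=(s^0,E^0)+\sum_c(\xi^c,F^c)$. Here $(s^0,E^0)\in S_x$, and $(\xi^c,F^c)$ is the error on a cluster $c$ of diameter at most $\ell$. The detectors are linear in $y$ and vanish on $S_x$. The cluster $c$ contributes

$$d^c_j=\xi^c_{j+1}+g_j\xi^c_j+\partial F^c_j,\qquad\mu^c_j=\partial\xi_j^c,$$

supported in the set $c^+$ of sites within distance $1$ of $c$. Distinct clusters are at distance at least $5$, so the sets $c^+$ are at distance at least $3$. Thus each piece lies in a single $c^+$ and has diameter at most $\ell+2$, and $d^c=\sum_{\sigma\subseteq c^+}d^\sigma$.

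Let $e$ be the last slice of $c^+$. The terms containing $\xi^c$ telescope, which gives

$$\sum_{\sigma\subseteq c^+}G_{e,e(\sigma)}\Gamma_\sigma=\sum_jG_{e,j}d^c_j=\partial\sum_jG_{e,j}F^c_j.$$

All these chains lie in one $\mathcal A_a\cap\mathcal B_b$. Lemma S5 then yields

$$\sum_jG_{e,j}\delta^c_j=0,\qquad\text{where}\quad\delta^c_j=\lambda F^c_j+\sum_{\sigma\subseteq c^+,\ e(\sigma)=j}\nu(\Gamma_\sigma). \tag{S5}$$

Finally, $Q_j=\lambda E^0_j+\sum_c\delta_j^c$. In the trace (1), commute the Paulis $\delta^c_j$ of one cluster forward to position $e$. By (S5) they cancel up to a phase. Doing this for every cluster leaves the sequence $(\lambda E^0_j)_j$, which is valid by Lemma S6. This proves part (a). ∎

### D. Four or fewer dimensions

Suppose an encoding of depth $r$ exists, so that backward light cones have radius at most $r$. Put $h=2r+4$ and $\ell_0=16h$. Use the binary inputs of Sec. II with $j=0$ and $k=(N-1)/2$, and fix all inputs except $\alpha$ and $\beta$. Let $\Lambda_A$ be the set of sites within distance $r$ of slices $0,1$. Define $\Lambda_B$ in the same way for slices $k,k+1$.

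Number the pairs $\omega=(\alpha,\beta)$ from $0$ to $15$. The *foam* $Y_\omega$ consists of the sites for which at least one of the $D-1$ coordinates in $\Lambda'$ is congruent modulo $16h$ to one of $\omega h,\dots,\omega h+3$. For large $N$, all clusters of $(\Lambda_A\cup\Lambda_B)\setminus Y_\omega$ have diameter at most $\ell_0$.

Residues belonging to different foams are more than $2r$ apart. Each coordinate can thus bring a site within distance $r$ of only one foam. So every site is within distance $r$ of at most $D-1\le3$ foams. Define the overlaps

$$T_\alpha=\Lambda_A\cap\bigcup_{\beta\ne\beta'}(Y_{\alpha\beta}\cap Y_{\alpha\beta'}),\qquad T'_\beta=\Lambda_B\cap\bigcup_{\alpha\ne\alpha'}(Y_{\alpha\beta}\cap Y_{\alpha'\beta}).$$

A site within distance $r$ of both $T_\alpha$ and $T_{\alpha'}$, with $\alpha\neq\alpha'$, would be within distance $r$ of four foams. Hence the sets $T_\alpha$ have disjoint backward light cones, and so do the sets $T'_\beta$.

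Form a hybrid circuit as follows. Each gate controlled by the first pair of inputs is set according to $\alpha$ if it lies in the light cone of $T_\alpha$, and arbitrarily if it lies in none of these cones. Treat the second pair in the same way. Let $y^*$ be any possible output of the hybrid circuit.

On $T_\alpha\cup T'_\beta\cup(\Lambda_A\cup\Lambda_B)^c$, the hybrid has the same output distribution as the true circuit on input $(\alpha,\beta)$. So some $y^{\alpha\beta}\in S_{\alpha\beta}$ agrees with $y^*$ there. Define a string $y(\alpha,\beta)$ to equal

- $y^{\alpha\beta'}$ on $\Lambda_A\cap Y_{\alpha\beta'}$, for every $\beta'$;
- $y^{\alpha'\beta}$ on $\Lambda_B\cap Y_{\alpha'\beta}$, for every $\alpha'$;
- $y^*$ elsewhere.

These rules are consistent, since on overlaps they all give $y^*$. The string depends only on $\alpha$ in $\Lambda_A$, only on $\beta$ in $\Lambda_B$, and on neither elsewhere. It differs from $y^{\alpha\beta}$ only inside $(\Lambda_A\cup\Lambda_B)\setminus Y_{\alpha\beta}$. The decoder therefore returns a valid sequence for all $16$ inputs.

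For large $N$, no window of radius $N/5$ meets both $\Lambda_A$ and $\Lambda_B$. The decoded sequence then satisfies the hypotheses of Lemma S3, a contradiction. This proves part (b). ∎

## IV. Proof and Extensions of Theorem 1

Let $\ell=\lceil n^{\epsilon/50}\rceil$, let $N$ be the least odd integer above $n^{\epsilon/2}$, and let $M=\lfloor n/N\rfloor$. Take $M$ copies of the $(8\ell,8\ell+4)$-encoding of Theorem 2(a), with the binary inputs of Sec. II. Leftover input bits are unused. Apply Lemma S1 with parameter $\ell$ to each copy, followed by Lemma S2.

Fold each cycle by $j\mapsto\min(j,N-j)$ and place the copies end to end. The result is a five-dimensional shallow circuit on $O(n\ell^4)\le n^{1+\epsilon}$ qubits, all of them measured. Let $R^*$ be the relation it defines.

*Noisy accuracy.* By Lemma S2, a label is correct exactly when the original outputs of each copy lie in its set $S'_x$. Faults in the final ancilla rotations do not affect those outputs. By Lemma S1 and a union bound, the failure probability is at most

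$$O(n\ell^4)\,2^{-\ell/4}\le\exp(-n^{\epsilon/100})$$

for large $n$. The threshold $p_0$ is an absolute constant.

*Classical accuracy.* By (S1) and Theorem 2(a), every correct label decodes to $M$ valid sequences. Each decoded Pauli depends on $O(\ell^5)$ label bits and $O(\ell)$ input bits. Composing an $n^{\epsilon/100}$-local classifier with the decoder gives a strategy in which each Pauli reads at most

$$O(\ell^5n^{\epsilon/100})\le K:=n^{\epsilon/8}$$

input bits. Since $N\ge16K^2$ for large $n$, Lemma S4 bounds the accuracy by

$$(15/16)^{M/(32K)}=\exp\big(-\Omega(n^{1-5\epsilon/8})\big)\le\exp(-n^{1-\epsilon}).\qquad∎$$

*Unbounded fan-in.* Take a single copy with arbitrary Clifford inputs and $\ell=\lceil12\log_2N\rceil$. The circuit has $O(N\log^4N)$ qubits, and its noisy failure probability is at most $1/N$ for large $N$. Each decoded Pauli is a function of $O(\log^5N)$ bits and can be written as a truth table. So an $\mathsf{AC}^0$ or $\mathsf{AC}^0[2]$ circuit of size $s$ and depth $d$ for this exactly defined task gives one of size $s+2^{O(\log^5N)}$ and depth $d+O(1)$ for gate teleportation. Its success probability is at least as large on every input. Every lower bound for gate teleportation above quasi-polynomial size thus carries over, including those of Refs. [6,8].

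## V. Proof of Theorem 3

Fix $x$, and let the defining circuit have $m'$ qubits. We first use the stabilizer-nullity argument [19]. Start from the stabilizer group of $|0\cdots0\rangle$ and conjugate it through the circuit. At each non-Clifford gate, keep only the elements that act trivially on the qubits of that gate. This lowers the rank by at most $4$. The final state is therefore stabilized by a Pauli group $\mathcal S$ of rank at least $m'-4t$.

For Pauli-$Z$ strings on the output qubits, define

$$V=\{a\in\mathbb F_2^m:Z(a)\text{ commutes with }\mathcal S\},\qquad V_0=\{a:\pm Z(a)\in\mathcal S\},$$

with dimensions $k$ and $k_0$. The group generated by $\mathcal S$ and $Z(V)$ is abelian, so it has rank at most $m'$ modulo phases. Hence $k\le k_0+4t$. Since $\langle Z(a)\rangle=0$ for $a\notin V$,

$$\Pr[y\,|\,x]=2^{-m}\sum_{a\in V}(-1)^{a\cdot y}\langle Z(a)\rangle. \tag{S6}$$

*Part (a).* By (S6), no label has probability above $2^{k-m}$, so $P_{\rm guess}(x)\ge2^{-k}$. Correct labels satisfy $k_0$ independent affine equations. As in Ref. [3], choose $k_0$ bits that these equations determine from the rest, and condition on everything except the last noise layer on those bits. That layer flips each bit with probability $2p/3\le1/2$, and at most one flip pattern gives a correct label. Thus

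$$P_{\rm noisy}(x)\le(1-2p/3)^{k_0}=2^{-\kappa k_0}\le\big(16^tP_{\rm guess}(x)\big)^\kappa. \tag{S7}$$

Since $\kappa\le1$, averaging over $x$ and applying Jensen's inequality proves (a).

*Part (b).* We may assume $\eta<1$, and it suffices to treat inputs with $P_{\rm noisy}(x)>\eta$. For these, (S7) gives

$$k\le k_*:=4t+\Big\lceil\tfrac3{2p}\ln\tfrac1\eta\Big\rceil.$$

View the last noise layer as replacing each output bit by a fair coin with probability $q=4p/3$. Put $\theta=q^{-1}\ln(2k_*/\eta)$.

Choose a subspace $V_1\subseteq V$ that maximizes $\theta\dim V_1-|\operatorname{supp}V_1|$, and let $J=\operatorname{supp}V_1$. Comparison with the zero subspace gives $|J|\le\theta k_*$. Comparison with any $V_1\subseteq V_2\subseteq V$ gives

$$|\operatorname{supp}V_2\setminus J|\ge\theta(\dim V_2-\dim V_1). \tag{S8}$$

We claim that, with probability at least $1-\eta/2$, every $a\in V\setminus V_1$ involves a replaced bit outside $J$. The argument is a form of random sampling in matroids [20]. Give each coordinate outside $J$ an exponential clock of rate one. Let $V(s)\supseteq V_1$ consist of the vectors of $V$ that vanish on all coordinates whose clocks have rung by time $s$. By (S8), the excess $\dim V(s)-\dim V_1$ drops by one at a rate at least $\theta$ times its current value. Its expectation at time $q$ is therefore at most $k_*e^{-\theta q}=\eta/2$. A clock rings by that time with probability $1-e^{-q}\le q$, so the rung coordinates can be coupled to lie among the replaced ones. This proves the claim.

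Condition on a set of replaced bits outside $J$ with this property. Then $\mathbb E(-1)^{a\cdot y}=0$ for $a\in V\setminus V_1$, while for $a\in V_1$ this expectation depends only on the bits in $J$. These expectations determine the joint law of the parities in $V$, and by (S6) those parities determine correctness. Consequently, two distributions that have the same marginal on $J$ before the last noise layer give success probabilities within $\eta/2$ after it.

We now describe the classifier, which does not need to know $J$. Fold any cycles of the lattice into paths, and tile it with cubes of side $B$ at a uniformly random offset. In each cube, independently sample the exact output marginal of the noisy circuit before its last noise layer. Then apply that layer. Each output bit depends on $O(B^D)$ input bits.

Let $r$ be the depth. Except with probability $O(|J|/B)$, no site carrying a bit of $J$ is within distance $2r$ of another cube. In that case the parts of $J$ in different cubes have disjoint light cones. They are then independent in the noisy circuit too, so the classifier has the right marginal on $J$. Taking $B=O(\theta k_*/\eta)$ makes the exceptional probability at most $\eta/2$. The classifier thus succeeds with probability at least $P_{\rm noisy}(x)-\eta$ on every input. For fixed $p$ and $\eta$ we have $B=O((t+2)\log(t+2))$, which proves (b). ∎
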